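\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\head}[1]{\smallbreak\noindent\textbf{\textup{#1}}\ \ }
\newcommand{\itm}[1]{\smallbreak\noindent\textup{#1}\ \ }
\newcommand{\qed}{\hfill$\blacksquare$\smallbreak}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tr}{{\intercal}}
\newcommand{\barf}{\bar f}
\newcommand{\uQ}{\underline{Q}}
\newcommand{\teta}{\tilde\eta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ta}{\tau_{\mathsf a}}
\newcommand{\ts}{\tau_{\mathsf s}}
\newcommand{\PR}{{\mathsf{PR}}}

\title{Q-Learning for Optimal Stopping in POMDPs without a Separable Basis:\\ Exact Conditions on Exploration, with Application to\\ Quickest Change Detection}
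\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian quickest change detection is an optimal stopping problem with partial observations, in which the cost of stopping must be learned along with the cost of continuing. Cooper and Meyn proved that Q-learning with linear function approximation converges for such problems if the training input is i.i.d.\ and the two actions share no features. They also showed that shared features can cause instability. This paper determines which exploration makes the restriction on the basis unnecessary.

\head{$\bullet$} With discount factor $\gamma<1$ and i.i.d.\ input, the algorithm converges for every ergodic model and every basis if and only if the stop action has probability at least $(1-\sqrt{1-\gamma^2})/(3-\sqrt{1-\gamma^2})$. The exact range of admissible state-dependent exploration probabilities is also found.

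\head{$\bullet$} Without discounting the threshold is $1/3$. At or above it, the algorithm converges precisely when the projected Bellman equation has a solution. A positive mean running cost suffices, and no condition on conditional covariances is needed.

\head{$\bullet$} Exact conditions are obtained for regenerative training. Restarting from a terminal set leaves the threshold unchanged. Restarting whenever the stop action is sampled can cause divergence in undiscounted problems, even when no features are shared.
\end{abstract}

\section{Introduction}

The aim of this paper is to determine when Q-learning is guaranteed to converge in optimal stopping problems with partial observations. The motivating application is \textit{quickest change detection} (QCD). The law of an observed sequence changes at a random time $\ta$, and one seeks a stopping time $\ts$ for the observations that minimizes
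\begin{equation}
\E\big[(\ts-\ta)_+ +\kappa(\ts-\ta)_-\big],\qquad \kappa>0 .
\label{e:QCD}
\end{equation}
This is a partially observed Markov decision process (POMDP) without discounting.

Cooper and Meyn \cite{CM} approximate its Q-function by a linear combination of features of a statistic such as CUSUM. Since the stopping cost depends on the hidden state, the values of both actions must be approximated. Their main result \cite[Prop.~2.1]{CM} gives convergence when the training input is i.i.d.\ and the basis is \textit{separable}, meaning that each parameter affects only one action. They complement it with an unstable example in which parameters are shared \cite[Prop.~2.3]{CM}.

The stop action is sampled very rarely in that example. We show that no such example exists once it is sampled with probability at least
\begin{equation}
p_\gamma:=\frac{1-\sqrt{1-\gamma^2}}{3-\sqrt{1-\gamma^2}}\ \le\ \frac13 ,
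\label{e:pgamma}
\end{equation}
where $\gamma\in(0,1]$ is the discount factor. In particular, a fair coin is adequate for every basis and every discount factor. The algorithm is not modified.

\head{Contributions}

\head{$\bullet$} Prop.~\ref{t:main} establishes convergence for an arbitrary basis and for state-dependent exploration, under two explicit inequalities on the exploration probabilities. The setting of \cite[Prop.~2.1]{CM} is a special case. Under a local smoothness condition, the averaged estimates attain the Polyak--Ruppert covariance. Prop.~\ref{t:sharp} shows that neither inequality can be weakened: if either fails, there is a finite model in which the estimates diverge almost surely from every initial condition.

\head{$\bullet$} The undiscounted problem is resolved in Props.~\ref{t:main} and~\ref{t:sing}. This includes bases, such as binning, for which the ODE@$\infty$ has a ray of equilibria. The stability theory of \cite{BCDKM}, on which \cite{CM} relies, does not apply to these.

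\head{$\bullet$} Application to QCD requires restarts. Props.~\ref{t:regen} and~\ref{t:regenbad} give exact conditions for two restart schemes, and remove the additional rank condition of \cite[Prop.~3.2]{CM}.

\smallskip
Throughout, ``exact'' refers to guarantees that hold over all models and bases. A particular model may behave well outside the stated region.

\head{Literature}
Q-learning for optimal stopping originates with Tsitsiklis and Van Roy \cite{TVR99}. Least-squares variants, matrix gains and finite-time bounds are developed in \cite{YB,Zap,BRS}. In these papers the stopping cost is known and only the continuation value is approximated. If both values are approximated and the stop action has constant probability $p$, the $L_2$ contraction argument of \cite{TVR99} extends when $\gamma<1$ and $p>\gamma^2/(1+\gamma^2)$. For $\gamma=0.9$ this bound is about $0.45$, while $p_\gamma\approx0.22$.

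For general discounted MDPs, sufficient conditions for convergence are given in \cite{MMR,Chen} through moments of the features, and in \cite{LL} through a joint spectral radius. These must be checked for the basis at hand. Non-Markovian observations are treated in \cite{Kara}, and boundedness under parameter-dependent exploration in \cite{Meyn}. Mehta and Meyn \cite{MM} describe how a scalar projected Bellman equation can fail to have a solution. Our scalar counterexamples are of that kind, tuned to reach the boundary of the convergence region. That a distorted sampling distribution can destabilize temporal difference methods is well known \cite{TVR97}.

As in \cite{MMR,Chen}, we use a quadratic Lyapunov function. The new ingredient is the decomposition in Lemma~\ref{t:key}, with its cases of equality and its extremal examples. The passage from the mean flow to the algorithm uses classical tools: Poisson's equation \cite{BMP}, almost-supermartingales \cite{RS}, the arguments of Opial and Minty \cite{Opial,Minty}, and the averaging identity of \cite{PJ}. The use of a joint Lyapunov function for moment bounds follows \cite{BCDKM}.

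\head{Organization}
Section~\ref{s:stop} treats the general stopping problem, and Section~\ref{s:QCD} treats regenerative training for QCD. Open questions are listed in the Conclusions. The stochastic approximation arguments are collected in the Appendix.

\section{Partially observed optimal stopping}
\label{s:stop}

Let $\{\Phi_k\}$ be a hidden Markov chain on a Polish space $\X$, with transition kernel $P$ and invariant probability measure $\varpi$. The action $u=0$ means continue and $u=1$ means stop. The measurable costs are $c(x,0)=c_\circ(x)$ and $c(x,1)=c_\bullet(x)$. The objective, over stopping times for the observations, is
\[
\E\Big[\sum_{k=0}^{\ts-1}\gamma^kc_\circ(\Phi_k)+\gamma^{\ts}c_\bullet(\Phi_{\ts})\Big].
\]
The algorithm of \cite{CM} is specified by the following choices.

\head{1. Function class} A surrogate information state $g(\Phi_k)$ is computed from the observations, and the features are functions of it. The map $g$ plays no role in the analysis, so we regard the features as measurable functions $\psi^0,\psi^1\colon\X\to\R^d$. Put
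\[
Q^\theta_u(x)=\theta^\tr\psi^u(x),\qquad \uQ^\theta=\min\{Q^\theta_0,Q^\theta_1\}.
\]
The basis is \textit{separable} if it has the block form $\psi^0=[\psi^{(0)};0]$, $\psi^1=[0;\psi^{(1)}]$.

\head{2. Exploration} Let $\F_n=\sigma(\Phi_0,\dots,\Phi_n,U_0,\dots,U_{n-1})$. Given $\F_n$, the training input $U_n$ and the next state $\Phi_{n+1}\sim P(\Phi_n,\cdot)$ are independent, and
\[
\Prob\{U_n=1\mid\F_n\}=p(\Phi_n),\qquad 0<p_-\le p(\cdot)\le p_+<1 .
\]
We write $w=1-p$. The input is i.i.d.\ when $p_-=p_+$.

\head{3. Update rule and criterion of fit} From a deterministic initial condition $(\theta_0,\Phi_0)$,
\begin{equation}
\begin{aligned}
\theta_{n+1}&=\theta_n+\alpha_{n+1}f_{n+1}(\theta_n),\\
f_{n+1}(\theta)&=\psi^{U_n}(\Phi_n)\big[c(\Phi_n,U_n)-Q^\theta_{U_n}(\Phi_n)+\gamma(1-U_n)\uQ^\theta(\Phi_{n+1})\big].
\end{aligned}
\label{e:Q}
\end{equation}
Let $\barf(\theta)=\E_\varpi[f_1(\theta)]$, where the subscript indicates steady state. The projected Bellman equation is $\barf(\theta)=0$, and the mean flow is $\frac{d}{dt}\vartheta=\barf(\vartheta)$.

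\head{Assumptions} Let $G(x)=1+\max_u[\|\psi^u(x)\|^2+c(x,u)^2]$.

\head{(A1)} $\alpha_n=\min\{\alpha_0,n^{-\rho}\}$, with $\alpha_0>0$ and $1/2<\rho\le1$.

\head{(A2)} There are $v\colon\X\to[1,\infty)$, $B<\infty$ and $\lambda\in(0,1)$ such that $\varpi(v)<\infty$, $G^2\le Bv$, and $|P^nh(x)-\varpi(h)|\le B\lambda^nv(x)$ for all $x$, $n$ and all measurable $h$ with $|h|\le v$.

\head{(A3)} The matrix $R=\E_\varpi[\psi^{U_0}(\Phi_0)\psi^{U_0}(\Phi_0)^\tr]$ has full rank.

\smallskip
For rates of convergence we also use the drift condition (DV3):

\head{(A4)} The function in (A2) is $v=\exp(V)$. For some $W\colon\X\to[1,\infty)$ and $b<\infty$ we have $Pv\le\exp(V-W+b)$ and $G\le BW$, and $V$ is bounded on each sublevel set of $W$.

\smallskip
The hypotheses of \cite[Prop.~2.1]{CM} imply (A1)--(A4). Indeed, (DV3) with small sublevel sets gives $v$-uniform ergodicity \cite[Ch.~16]{MT}, and it forces $W\le V+b$.

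Define
\begin{equation}
s=s_\gamma:=\tfrac12\big(1-\sqrt{1-\gamma^2}\big),\qquad q:=\sqrt{s/(1-s)} .
\label{e:s}
\end{equation}
Then $4s(1-s)=\gamma^2$, $p_\gamma=s/(1+s)$, and $q\le1$ with equality only for $\gamma=1$. The conditions on exploration are:

\head{(E1)} Either $p_-\ge p_\gamma$, or the basis is separable.

\head{(E2)} $1-p_+\ge q^2(1-p_-)$.

\smallskip
Condition (E2) is automatic for i.i.d.\ input, and it forces the input to be i.i.d.\ when $\gamma=1$.

We call the problem \textit{singular} if $\gamma=1$ and there is $e\in\R^d$ with
\begin{equation}
e^\tr\psi^0=1\quad\text{and}\quad e^\tr\psi^1=0\qquad \varpi\text{-a.e.}
\label{e:e}
\end{equation}
Such a vector is unique by (A3). The mean running cost is denoted $\bar c=\varpi(c_\circ)$.

\begin{proposition}[Convergence for an arbitrary basis]
\label{t:main}
Let $0<\gamma\le1$, and suppose that (A1)--(A3), (E1) and (E2) hold. Then the following hold for each initial condition.

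\itm{(a)} If $\barf$ has a root, then $\theta_n$ converges a.s.\ to a root. Otherwise $\{\theta_n\}$ is a.s.\ unbounded.

\itm{(b)} If the problem is not singular, or if $\bar c>0$, then $\barf$ has exactly one root $\theta^*$, so that $\theta_n\to\theta^*$ a.s. In the non-singular case the mean flow is globally exponentially stable.

\itm{(c)} In the setting of (b), suppose also that (A4) holds and that, for a matrix $A$ and some $\beta\in(0,1]$,
\begin{equation}
\barf(\theta)=A(\theta-\theta^*)+O(\|\theta-\theta^*\|^{1+\beta}),\qquad\theta\to\theta^* .
\label{e:smooth}
\end{equation}
Let $1/(1+\beta)<\rho<1$, and put $Z^\PR_n=n^{-1/2}\sum_{k=1}^n(\theta_k-\theta^*)$. Then $A$ is invertible, $Z_n^\PR$ converges in distribution to $N(0,\Sigma^\PR)$, and
\[
\lim_{n\to\infty}\E[Z_n^\PR(Z_n^\PR)^\tr]=\Sigma^\PR:=A^{-1}\Sigma_f(A^{-1})^\tr,
\qquad \Sigma_f:=\lim_{n\to\infty}\frac1n\mathrm{Cov}_\varpi\Big(\sum_{k=1}^nf_k(\theta^*)\Big).
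\]
\end{proposition}

For a separable basis and constant $p$, the second block of the equation $\barf(\theta^*)=0$ says that $Q_1^{\theta^*}$ is the $L_2(\varpi)$ projection of $c_\bullet$. This is \cite[Prop.~2.1(b)]{CM}.

Condition \eqref{e:smooth} is not listed in \cite[Prop.~2.1(c)]{CM}. However, the covariance there is defined through the Jacobian of $\barf$, and the limit theorem of \cite{BCDKM} used in its proof assumes a Lipschitz Jacobian, which gives \eqref{e:smooth} with $\beta=1$. For bounded features, \eqref{e:smooth} holds whenever $\varpi\{|Q_0^{\theta^*}-Q_1^{\theta^*}|\le t\}=O(t^\beta)$, since the minimizing action can change only where this gap is $O(\|\theta-\theta^*\|)$.

The proof of Prop.~\ref{t:main} is completed in the Appendix. Its main step is the next lemma.

Set $\delta=s(1-p_-)$, so that $p_-\ge p_\gamma$ is equivalent to $p_-\ge\delta$. If this holds, take $\omega=1$ and $\Omega=I$. Otherwise the basis is separable, and we take $\omega=\delta/p_-$ and $\Omega=\mathrm{diag}(I,\omega I)$. In both cases
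\begin{equation}
\Omega\psi^0=\psi^0,\qquad\Omega\psi^1=\omega\psi^1,\qquad\omega p(\cdot)\ge\delta .
\label{e:Omega}
\end{equation}
From now on $\ip{z}{z'}=z^\tr\Omega z'$, and $\|\cdot\|$ is the associated norm.

Given $z\in\R^d$, write $H_k=z^\tr\psi^0(\Phi_k)$, $S_k=z^\tr\psi^1(\Phi_k)$ and $w_0=w(\Phi_0)$. For a square-integrable random variable $m$ define
\[
D(z,m)=\E_\varpi\big[w_0H_0^2+\omega p(\Phi_0)S_0^2-\gamma w_0H_0\,m\big].
\]
By \eqref{e:Q} and \eqref{e:Omega},
\begin{equation}
\ip{\theta-\theta'}{\barf(\theta)-\barf(\theta')}=-D\big(\theta-\theta',\ \uQ^\theta(\Phi_1)-\uQ^{\theta'}(\Phi_1)\big).
\label{e:fD}
\end{equation}
With $z=\theta-\theta'$, the difference of minima on the right lies between $H_1$ and $S_1$.

\begin{lemma}
\label{t:key}
Under the assumptions of Prop.~\ref{t:main}, let $m$ lie a.s.\ in the convex hull of $\{0,H_1,S_1\}$. Then $D(z,m)\ge0$. If $D(z,m)=0$ and $z\ne0$, then the problem is singular, and $z=te$ and $m=t$ a.s.\ for some $t\neq0$.
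\end{lemma}

\head{Proof} Stationarity allows us to move $\delta H_0^2$ and the term in $S_0$ from time $0$ to time $1$:
\begin{equation}
\begin{aligned}
D(z,m)={}&\E_\varpi\big[(w_0-\delta)H_0^2-\gamma w_0H_0m+\delta m^2\big]\\
&+\delta\,\E_\varpi\big[H_1^2+S_1^2-m^2\big]+\E_\varpi\big[(\omega p(\Phi_1)-\delta)S_1^2\big].
\end{aligned}
\label{e:split}
\end{equation}
The second integrand is non-negative because $m^2\le\max\{H_1^2,S_1^2\}$, and the third by \eqref{e:Omega}. Since $\gamma^2=4s(1-s)$, the first equals
\begin{equation}
\delta\Big(m-\frac{\gamma w_0}{2\delta}H_0\Big)^2+\frac{(\delta-sw_0)\big((1-s)w_0-\delta\big)}{\delta}\,H_0^2 .
\label{e:square}
\end{equation}
The definition of $\delta$ and (E2) give $sw_0\le\delta\le(1-s)(1-p_+)\le(1-s)w_0$. Hence $D(z,m)\ge0$.

Suppose $D(z,m)=0$, so that each integrand vanishes a.s. The identity $m^2=H_1^2+S_1^2$ forces $H_1S_1=0$ and $m=H_1+S_1$. By \eqref{e:square}, $m=\gamma w_0H_0/(2\delta)$. Therefore
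\begin{equation}
\Prob\{H_0\ne0\}=\Prob\{m\ne0\}=\Prob\{H_1\ne0\}+\Prob\{S_1\ne0\}.
\label{e:count}
\end{equation}
By stationarity $S_1=0$ a.s., and so $H_1=m=\gamma w_0H_0/(2\delta)$. On $\{H_0\ne0\}$ the second term of \eqref{e:square} gives $\delta\in\{sw_0,(1-s)w_0\}$, which means $H_1/H_0\in\{q^{-1},q\}$.

If $\gamma<1$, define a bounded complex-valued function $h$ by
\[
h(\Phi_k)=\ind\{H_k\ne0\}\exp\big(i\pi\log|H_k|/\log q\big).
\]
Then $h(\Phi_1)=-h(\Phi_0)$ a.s., so $P^nh=(-1)^nh$ $\varpi$-a.e. Since $P^nh$ converges by (A2), we have $h=0$ a.e. Thus $H_0=0$ a.s., and $z=0$ by (A3).

If $\gamma=1$, then $H_1=H_0$ a.s. The function $z^\tr\psi^0$ is $P$-invariant a.e., so by (A2) it equals a constant $t$ a.e. If $z\ne0$, then $t\ne0$ by (A3), and $z/t$ satisfies \eqref{e:e}. \qed

The Appendix uses two properties of $\barf$. The first is known as paramonotonicity of $-\barf$.

\head{(M1)} $\ip{\theta-\theta'}{\barf(\theta)-\barf(\theta')}\le0$ for all $\theta,\theta'$, with equality only if $\barf(\theta)=\barf(\theta')$.

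\head{(M2)} There are a root $\theta^*$ and $\varepsilon>0$ such that $\displaystyle\ip{\theta-\theta^*}{\barf(\theta)}\le-\varepsilon\frac{\|\theta-\theta^*\|^2}{1+\|\theta-\theta^*\|}$ for all $\theta$.

\begin{lemma}
\label{t:mono}
Under the assumptions of Prop.~\ref{t:main}, (M1) holds. If the problem is not singular, then for some $\varepsilon>0$,
\begin{equation}
\ip{\theta-\theta'}{\barf(\theta)-\barf(\theta')}\le-\varepsilon\|\theta-\theta'\|^2\qquad\text{for all }\theta,\theta' .
\label{e:strong}
\end{equation}
In that case (M2) holds and the mean flow is globally exponentially stable.
\end{lemma}

\head{Proof} The inequality in (M1) follows from \eqref{e:fD} and Lemma~\ref{t:key}. If equality holds with $\theta\ne\theta'$, then $\gamma=1$, $H_0=m=t$ and $S_0=0$ a.s. Hence $f_1(\theta)=f_1(\theta')$ a.s.\ in steady state.

Among random variables $m$ between $H_1$ and $S_1$, the value $D(z,m)$ is smallest when $H_0m=\max\{H_0H_1,H_0S_1\}$. This minimum is continuous in $z$ and homogeneous of degree two. In the non-singular case it is positive for $z\ne0$ by Lemma~\ref{t:key}, and compactness of the unit sphere gives \eqref{e:strong}. Then $\ip{\theta}{\barf(\theta)}<0$ on a large sphere, and Brouwer's theorem provides a root $\theta^*$. The remaining claims follow on taking $\theta'=\theta^*$. \qed

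We next show that the conditions on exploration cannot be improved.

\begin{proposition}[Instability outside the region]
\label{t:sharp}
Fix $0<\gamma\le1$, $0<p_-\le p_+<1$, and any step-size satisfying (A1).

\itm{(a)} If $p_-<p_\gamma$, there is an example with $p\equiv p_-$ and $d=1$ in which $\theta_n\to-\infty$ a.s.\ from every initial condition.

\itm{(b)} If (E2) fails, there is an example with a separable basis and $d=2$ in which the first coordinate of $\theta_n$ tends to $-\infty$ a.s.\ from every initial condition.

\smallskip\noindent
Both examples are finite, fully observed and non-singular. They satisfy (A2)--(A4), and have non-negative costs with $\bar c>0$.

\itm{(c)} In either case, the same chain and exploration with zero costs admit a basis spanning all functions on $\X\times\{0,1\}$ for which the mean flow diverges from an open half-space of initial conditions.
\end{proposition}

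Part (c) shows that a rich function class does not prevent instability. The unstable basis is a linear reparameterization of the tabular one.

\head{Proof} \textit{Step 1: a criterion for divergence.} Let the chain be finite and irreducible, and let $d=1$. Suppose that
\begin{equation}
f_{n+1}(\theta)\le-I_{n+1}\quad(\theta\ge0),\qquad\quad f_{n+1}(\theta)\le a_{n+1}\theta\quad(\theta<0),
\label{e:crit}
\end{equation}
where $I_{n+1}$ and $a_{n+1}$ are functions of $(\Phi_n,U_n,\Phi_{n+1})$ with positive steady-state means. We claim that $\theta_n\to-\infty$ a.s.

The law of large numbers and summation by parts give $\sum\alpha_nI_n=\sum\alpha_na_n=+\infty$ a.s. Choose $n_0$ so that $\alpha_n|a_n|\le1/2$ for $n>n_0$. By the first bound in \eqref{e:crit}, $\theta_n<0$ for some $n\ge n_0$. From then on, $\theta_{n+1}\le(1+\alpha_{n+1}a_{n+1})\theta_n<0$. The claim follows from $\sum\alpha_n^2<\infty$ and the bound $\log(1+t)\ge t-t^2$ for $|t|\le1/2$.

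\smallskip
\textit{Step 2: the model.} Let $\X=\{0,\dots,N\}$. From $0$ the chain moves to $0$ or $1$ with equal probability. It moves from $k$ to $k+1$ for $1\le k<N$, and from $N$ to $0$. It is irreducible and aperiodic, with $\varpi(k)=1/(N+2)$ for $k\ge1$. Thus (A2) and (A4) hold with $V=0$ and $W=1$.

Given $\varepsilon>0$ and numbers $y_k\ge0$ with $y_0=0$, take $c_\circ=\ind_{\{N\}}$, $c_\bullet=0$, and
\[
(\psi^0(k),\psi^1(k))=(y_k,0)\quad\text{for }k<N,\qquad(\psi^0(N),\psi^1(N))=(-\varepsilon,y_N).
\]
At every state, $\min_u\psi^u(k)\le0$ and $\max_u\psi^u(k)=y_k$. The term $\uQ^\theta(\Phi_{n+1})$ vanishes when $\Phi_n=N$. Hence \eqref{e:crit} holds with
\[
I_{n+1}=\varepsilon\ind\{\Phi_n=N,U_n=0\},\qquad a_{n+1}=-\psi^{U_n}(\Phi_n)^2+\gamma(1-U_n)\psi^0(\Phi_n)\,y_{\Phi_{n+1}} .
\]
The mean of $a_{n+1}$ is $-[J+w(N)\varepsilon^2]/(N+2)$, where
\[
J=\sum_{k<N}w(k)\big(y_k^2-\gamma y_ky_{k+1}\big)+p(N)y_N^2 .
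\]
It therefore suffices to arrange $J<0$ and then take $\varepsilon$ small.

\smallskip
\textit{Step 3: the features.} For an integer $K\ge2$ and $0\le k\le2K$, put
\begin{equation}
y_k=\big(1-|k-K|/K\big)\,q^{|k-K|}.
\label{e:profile}
\end{equation}
We use the two identities
\begin{align*}
y_k^2-\gamma y_ky_{k+1}&=\big(\sqrt{1-s}\,y_k-\sqrt s\,y_{k+1}\big)^2+s\,(y_k^2-y_{k+1}^2)\\
&=\big(\sqrt s\,y_k-\sqrt{1-s}\,y_{k+1}\big)^2+(1-s)(y_k^2-y_{k+1}^2).
\end{align*}
The square in the first line is at most $K^{-2}$ for $k<K$. The square in the second is at most $K^{-2}$ for $k\ge K$. Since $y_0=y_{2K}=0$ and $y_K=1$, summation gives
\begin{equation}
\sum_{k=0}^{K-1}(y_k^2-\gamma y_ky_{k+1})\le\frac1K-s,\qquad\sum_{k=K}^{2K-1}(y_k^2-\gamma y_ky_{k+1})\le\frac1K+1-s .
\label{e:sums}
\end{equation}

For (a), take $N=K$ and $p\equiv p_-$. Then $J\le1/K-s(1-p_-)+p_-$, which is negative for large $K$.

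For (b), take $N=2K$, with $p(k)=p_-$ for $k<K$ and $p(k)=p_+$ for $k\geq K$. Then
\[
J\le2/K-s(1-p_-)+(1-s)(1-p_+),
\]
which is negative for large $K$. Here $\psi^1\equiv0$, and we obtain a separable basis by appending the feature $\ind\{k=1,u=1\}$. The first coordinate evolves as before, because state $1$ is entered only from state $0$, where $\psi^0=0$.

\smallskip
\textit{Step 4: proof of (c).} Regard $Q$ as a vector indexed by $(k,u)$, and define
\[
F(Q)(k,u)=\Prob_\varpi\{\Phi_0=k,U_0=u\}\big[-Q(k,u)+\gamma(1-u)P\uQ\,(k)\big].
\]
Let $\phi=\ind_{\{N\}}$, and let $F_\phi$ be the matrix obtained on replacing $\uQ(\cdot)$ by $Q(\cdot,\phi(\cdot))$. Then $F(Q)\le F_\phi Q$ componentwise. The non-negative vector $Y(k,u)=y_k\ind\{u=\phi(k)\}$ satisfies $Y^\tr F_\phi Y=-J/(N+2)>0$. With $l=F_\phi^\tr Y$, the matrix
\[
\Gamma=\frac{YY^\tr}{l^\tr Y}+I-\frac{l\,l^\tr}{l^\tr l}
\]
is positive definite and satisfies $\Gamma l=Y$. Take the rows of $\Gamma^{1/2}$ as feature vectors. Along the mean flow, $Q_t=\Gamma^{1/2}\vartheta_t$ solves $\frac d{dt}Q_t=\Gamma F(Q_t)$. Therefore $\frac d{dt}l^\tr Q_t=Y^\tr F(Q_t)\le l^\tr Q_t$, and $l^\tr Q_t\to-\infty$ whenever its initial value is negative. \qed

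It remains to treat the singular case. For $\gamma=1$ this includes binning, and any separable basis with a constant among the continuation features. Here $\barf(-te)=\barf(0)$ for all $t\ge0$. The vector field of the ODE@$\infty$, namely $\lim_{r\to\infty}\barf(r\theta)/r$, therefore vanishes on a ray, and stability depends on the costs.

\begin{proposition}[The singular undiscounted case]
\label{t:sing}
Suppose the assumptions of Prop.~\ref{t:main} hold and the problem is singular.

\itm{(a)} If $\bar c>0$, then (M2) holds. In particular $\barf$ has a unique root.

\itm{(b)} If $\bar c<0$, then $\barf$ has no root.

\itm{(c)} If $\bar c=0$, let $A_0=-R+\E_\varpi[w_0\psi^0(\Phi_0)\psi^0(\Phi_1)^\tr]$. The linear equation $A_0\theta+\barf(0)=0$ has a solution $\theta^\circ$, and the set of roots of $\barf$ is
\[
\big\{\theta^\circ+te:\ t\in\R,\ t\le\operatorname{ess\,inf}_\varpi\,(Q_1^{\theta^\circ}-Q_0^{\theta^\circ})\big\}.
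\]
In particular, it is a half-line if the features are bounded.
\end{proposition}

\head{Proof} By (E2), $p$ is constant. From \eqref{e:Q}, \eqref{e:e} and stationarity,
\begin{equation}
e^\tr\barf(\theta)=\ip{e}{\barf(\theta)}=(1-p)\big[\bar c-\varpi\big((Q_0^\theta-Q_1^\theta)_+\big)\big].
\label{e:balance}
\end{equation}
This proves (b).

For (a), let $\Lambda(\theta)=D(\theta,\uQ^\theta(\Phi_1))\ge0$. By \eqref{e:fD}, for $r>0$,
\[
\ip{r\theta}{\barf(r\theta)}=r\ip{\theta}{\barf(0)}-r^2\Lambda(\theta).
\]
By Lemma~\ref{t:key}, $\Lambda(\theta)=0$ only if $\theta=te$ with $\min\{t,0\}=t$. So on the unit sphere $\Lambda$ can vanish only at $-e/\|e\|$, where $\ip{\theta}{\barf(0)}<0$ by \eqref{e:balance}. The continuous function $\max\{\Lambda(\theta),-\ip{\theta}{\barf(0)}\}$ thus has a positive minimum on that sphere. It follows that $\ip{\theta}{\barf(\theta)}<0$ for all large $\|\theta\|$, and a root $\theta^*$ exists by Brouwer's theorem. By \eqref{e:balance}, the set $\X_+=\{Q_0^{\theta^*}>Q_1^{\theta^*}\}$ has positive $\varpi$-measure.

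For $\|z\|=1$ and $0<t\le1$, put $m_{t,z}=t^{-1}[\uQ^{\theta^*+tz}-\uQ^{\theta^*}](\Phi_1)$. Define $m_{0,z}$ to be $H_1$, $S_1$ or $\min\{H_1,S_1\}$, according as $Q_0^{\theta^*}(\Phi_1)$ is less than, greater than or equal to $Q_1^{\theta^*}(\Phi_1)$. Then $m_{t,z}$ lies between $H_1$ and $S_1$, and is pointwise continuous in $(t,z)$. By dominated convergence, $D(z,m_{t,z})$ is continuous on the compact set $\{0\le t\le1,\ \|z\|=1\}$.

If this function vanished somewhere, Lemma~\ref{t:key} would give $z=re$ and $m_{t,z}=r$ a.s., with $r\ne0$. But on the event $\{\Phi_1\in\X_+\}$ we have $m_{0,re}=0$, and for $t>0$,
\[
m_{t,re}=\min\big\{0,\ r+t^{-1}(Q_0^{\theta^*}-Q_1^{\theta^*})(\Phi_1)\big\}\ne r .
\]
Hence $D(z,m_{t,z})\ge\varepsilon>0$ throughout. By \eqref{e:fD}, $\ip{z}{\barf(\theta^*+tz)}\le-\varepsilon t$ for $t\le1$. The left side is non-increasing in $t$ by (M1), so it is at most $-\varepsilon$ for $t\ge1$. This gives (M2).

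For (c), \eqref{e:balance} shows that $\theta$ is a root if and only if $Q_0^\theta\le Q_1^\theta$ a.e.\ and $A_0\theta+\barf(0)=0$. Direct calculation gives $A_0e=0$, $e^\tr A_0=0$ and $\ip{z}{A_0z}=-D(z,H_1)$. By Lemma~\ref{t:key} the kernel of $A_0$ is $\R e$, and so its range is $\{z:e^\tr z=0\}$. This range contains $\barf(0)$ because $\bar c=0$. The solutions of the linear equation therefore form a line $\theta^\circ+te$, on which the inequality reads $Q_0^{\theta^\circ}+t\le Q_1^{\theta^\circ}$ a.e. \qed

\head{Comparison with the rank condition} For $\gamma=1$, \cite[Prop.~2.4]{CM} assumes that the mean conditional covariance of $\psi^{U_1}(\Phi_1)$ given $\Phi_0$ has full rank. This excludes binning, where the features sum to one.

As written, that condition also admits some singular problems with no root, because the input contributes to the covariance. Take $\Phi_k$ i.i.d.\ and uniform on $\{\pm1\}$, $p=1/2$, $\psi^0=(1,0)^\tr$ and $\psi^1(x)=(0,x)^\tr$. The covariance is $\mathrm{diag}(1/4,1/2)$, yet there is no root if $c_\circ\equiv-1$. If the rank condition is instead imposed on $\psi^{(0)}(\Phi_1)$ alone, the problem is non-singular and Prop.~\ref{t:main}(b) applies.

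\section{Bayesian QCD and regenerative training}
\label{s:QCD}

\subsection{The model and two restart schemes}

In the QCD-POMDP of \cite{CM}, the change time $\ta$ is the entrance time to an absorbing set $\X_1$. Criterion \eqref{e:QCD} corresponds to $\gamma=1$ and
\begin{equation}
c_\circ=\ind_{\X_1},\qquad c_\bullet(x)=\kappa\,\E[\ta\mid\Phi_0=x].
\label{e:QCDcost}
\end{equation}
The CUSUM statistic is transient after the change, so the simulation must be restarted. Fix a terminal set $\Delta\subset\X$ and a restart distribution $\mu$. Put $\chi_n=\ind\{\Phi_n\notin\Delta\}$, and replace the factor $1-U_n$ in \eqref{e:Q} by $(1-U_n)\chi_n$. We distinguish two schemes.

\head{Scheme I} Draw $\Phi_{n+1}\sim\mu$ if $\Phi_n\in\Delta$.

\head{Scheme II} Draw $\Phi_{n+1}\sim\mu$ if $\Phi_n\in\Delta$ or $U_n=1$.

\smallskip
At all other times the original dynamics apply. Under either scheme $\{\Phi_n\}$ is a Markov chain. In this section $P$, $\varpi$ and (A2)--(A4) refer to that chain. Under Scheme~II we have $P(x,\cdot)\ge p_-\mu$, so (A2) and (A4) hold automatically for bounded features and costs.

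The regeneration times of \cite[Sec.~3.3]{CM} are those of Scheme~II. The convergence result \cite[Prop.~3.2]{CM} assumes that the input is independent of the state process. For constant $p$ this holds under Scheme~I, but in general not under Scheme~II. The distinction matters for stability.

\subsection{Q-learning with restarts}

The first result holds for arbitrary costs.

\begin{proposition}[Convergence with restarts]
\label{t:regen}
Suppose that (A1)--(A3) hold, together with one of the following.

\itm{(i)} Scheme I is used, $\varpi(\Delta)>0$, and (E1) and (E2) hold.

\itm{(ii)} Scheme II is used, $\hat\gamma:=\gamma/\sqrt{1-p_+}\le1$, and either the basis is separable or
\begin{equation}
p_-\ge(1-p_+)\,s_{\hat\gamma}.
\label{e:E3}
\end{equation}
Then \eqref{e:strong} holds for a suitable inner product, $\barf$ has a unique root $\theta^*$, and $\theta_n\to\theta^*$ a.s.\ from each initial condition. The conclusions of Prop.~\ref{t:main}(c) hold under the additional hypotheses stated there.
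\end{proposition}

\head{Proof} Let $m$ lie between $H_1$ and $S_1$. We show in each case that the form replacing $D(z,m)$ in \eqref{e:fD} is positive for $z\ne0$. The compactness argument of Lemma~\ref{t:mono} then gives \eqref{e:strong}, hence (M1) and (M2), and Prop.~\ref{t:SA} completes the proof.

Under (i) the form is $D(z,\chi_0m)$, to which Lemma~\ref{t:key} applies. If it vanished with $z\ne0$, then $\chi_0m$ would be a non-zero constant. This is impossible since $\varpi(\Delta)>0$.

Under (ii), put $\delta=(1-p_+)s_{\hat\gamma}$, and choose $\omega$ and $\Omega$ as before so that \eqref{e:Omega} holds. Let $H'=(1-U_0)H_0$ and $m'=(1-U_0)\chi_0m$. The form is
\begin{align*}
&\E_\varpi\big[w_0H_0^2+\omega p(\Phi_0)S_0^2-\gamma H'm'\big]\\
&\quad=\E_\varpi\Big[\Big(1-\frac{\delta}{w_0}\Big)H'^2-\gamma H'm'+\delta m'^2\Big]
+\delta\,\E_\varpi\big[H_1^2+S_1^2-m'^2\big]+\E_\varpi\big[(\omega p(\Phi_1)-\delta)S_1^2\big].
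\end{align*}
Since $\gamma^2=4\delta\,(1-\delta/(1-p_+))$, the first integrand equals
\[
\delta\Big(m'-\frac{\gamma}{2\delta}H'\Big)^2+\delta\Big(\frac1{1-p_+}-\frac1{w_0}\Big)H'^2 .
\]
All three integrands are therefore non-negative. If they vanish, the argument leading to \eqref{e:count} gives
\[
\Prob\{H_1\ne0\}+\Prob\{S_1\ne0\}=\Prob\{H'\ne0\}\le(1-p_-)\Prob\{H_0\ne0\}.
\]
By stationarity both probabilities on the left are zero, so $z=0$. \qed

The conditions in (i) are exact, because the examples of Prop.~\ref{t:sharp}(a) and (b) are instances of Scheme~I with $\Delta=\{N\}$ and restart at $0$. The conditions in (ii) are exact as well.

\begin{proposition}[Instability caused by restarts]
\label{t:regenbad}
Suppose that $\hat\gamma>1$, or that $\hat\gamma\le1$ and \eqref{e:E3} fails. Then there is a finite model with costs \eqref{e:QCDcost}, satisfying (A2)--(A4) under Scheme~II, in which $\|\theta_n\|\to\infty$ a.s.\ from every initial condition, for any step-size satisfying (A1). If $\hat\gamma>1$, the basis can be taken separable.
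\end{proposition}

\head{Proof} Let $\X=\{1,\dots,N\}$, with original dynamics $k\mapsto\min\{k+1,N\}$. Take $\X_1=\Delta=\{N\}$, and restart at state $1$. Then $c_\bullet(k)=\kappa(N-k)$. Let $p(k)=p_+$ for $k<N$ and $p(N)=p_-$, so that $\varpi(k+1)=(1-p_+)\varpi(k)$. For $y_k\ge0$ define
\[
(\psi^0(k),\psi^1(k))=\big(y_k/\sqrt{\varpi(k)},\,0\big)\ \ (k<N),\qquad(\psi^0(N),\psi^1(N))=\big(-\varepsilon,\,y_N/\sqrt{\varpi(N)}\big).
\]
Note that $\psi^1c_\bullet\equiv0$. As in Step 2 of the proof of Prop.~\ref{t:sharp}, \eqref{e:crit} holds with the same $I_{n+1}$ and with
\[
a_{n+1}=-\psi^{U_n}(\Phi_n)^2+\gamma(1-U_n)\chi_n\,\psi^0(\Phi_n)\max_u\psi^u(\Phi_{n+1}).
\]
The mean of $a_{n+1}$ is $-\hat J-\varpi(N)(1-p_-)\varepsilon^2$, where
\[
\hat J=(1-p_+)\sum_{k=1}^{N-1}\big(y_k^2-\hat\gamma\,y_ky_{k+1}\big)+p_-y_N^2 .
\]
It suffices to make $\hat J$ negative.

If $\hat\gamma\le1$, take $N=K$ and use \eqref{e:profile} with $\hat\gamma$ in place of $\gamma$. By \eqref{e:sums}, $\hat J\le1/K-(1-p_+)s_{\hat\gamma}+p_-$, which is negative for large $K$.

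If $\hat\gamma>1$, take $y_k=1$ for $k<N$ and $y_N=0$. Then $\hat J=(1-p_+)[N-1-\hat\gamma(N-2)]$, which is negative for large $N$. Appending the feature $\ind\{k=1,u=1\}$ makes the basis separable. The first coordinate is unaffected, since state $1$ is entered only through a restart. \qed

For QCD we have $\gamma=1$, so $\hat\gamma>1$ for every choice of exploration. Scheme~II therefore carries no general guarantee for the recursion \eqref{e:Q}, even with a separable basis. This does not contradict the experiments in \cite{CM}, which use particular bases and a matrix gain. Under Scheme~I, i.i.d.\ input with $p\ge1/3$ suffices for every basis satisfying (A2) and (A3).

\section{Conclusions}

Separability can be replaced by a modest amount of exploration of the stop action, and the amount required is now known exactly. Several questions remain.

\head{$\bullet$} The exploration considered here does not depend on $\theta$. The exact convergence region for parameter-dependent exploration in stopping problems is not determined by our argument.

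\head{$\bullet$} Inequality \eqref{e:strong} makes the Jacobian of $\barf$ uniformly invertible wherever it exists. This may help in an analysis of Zap Q-learning with shared features.

\head{$\bullet$} Convergence does not by itself bound the cost of the limiting stopping rule. It would be useful to know how shared features affect \eqref{e:QCD} when $\kappa$ is large.

\appendix
\section{Appendix}

The following result applies to \eqref{e:Q} and to both restart schemes. In each case the conditional law of $(U_n,\Phi_{n+1})$ given $\F_n$ depends only on $\Phi_n$.

\begin{proposition}[From the mean flow to the algorithm]
\label{t:SA}
Under (A1), (A2) and (M1), the conclusions of Prop.~\ref{t:main}(a) hold. If also (M2), (A4) and \eqref{e:smooth} hold, with $1/(1+\beta)<\rho<1$, then so do the conclusions of Prop.~\ref{t:main}(c).
\end{proposition}

\head{Proof of Prop.~\ref{t:main}} Lemma~\ref{t:mono} gives (M1). In the setting of part (b), Lemma~\ref{t:mono} or Prop.~\ref{t:sing}(a) gives (M2), which implies that the root is unique. Exponential stability in the non-singular case is part of Lemma~\ref{t:mono}. The remaining assertions follow from Prop.~\ref{t:SA}. \qed

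The rest of the Appendix proves Prop.~\ref{t:SA}. Constants $C$ and $c_0>0$ do not depend on $n$, and may change from line to line.

\subsection{Noise decomposition}

Let $\ell=v^a$ with $a=1/2$, so that $G\le C\ell$. Under (A4) any $a\in(0,1/2]$ may be used, since $G\le B(V+b)$. Put
\[
L_n=\ell(\Phi_n)+\ell(\Phi_{n+1}),\qquad T_n=1+\|\theta_n\| .
\]
By \eqref{e:Q}, both $\|f_{n+1}(0)\|$ and the Lipschitz constant of $f_{n+1}$ are at most $C[G(\Phi_n)+G(\Phi_{n+1})]\le CL_n$. In particular $\barf$ is Lipschitz.

Assumption (A2) gives $Pv\le Cv$ and $\sup_n\E[v(\Phi_n)]<\infty$. By Jensen's inequality $P\ell\le C\ell$. By H\"older's inequality, the total variation measure of $P^n(x,\cdot)-\varpi$ integrates $\ell$ to at most $C\lambda^{an}\ell(x)$. Hence, with $h(\theta,x)=\E[f_1(\theta)\mid\Phi_0=x]$, the series
\[
\hat h(\theta,x)=\sum_{k\ge0}\big[P^kh(\theta,\cdot)(x)-\barf(\theta)\big]
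\]
converges and solves Poisson's equation $\hat h-P\hat h=h-\barf$. Both $\|\hat h(0,x)\|$ and the Lipschitz constant of $\hat h(\cdot,x)$ are at most $C\ell(x)$. Consequently
\begin{equation}
M_{n+1}(\theta):=f_{n+1}(\theta)-\barf(\theta)+\hat h(\theta,\Phi_{n+1})-\hat h(\theta,\Phi_n)
\label{e:M}
\end{equation}
has zero conditional mean given $\F_n$. Its norm at $\theta=0$ and its Lipschitz constant are at most $CL_n$.

The $\F_n$-measurable vector $\eta_n=\theta_n+\alpha_{n+1}\hat h(\theta_n,\Phi_n)$ satisfies
\begin{equation}
\eta_{n+1}=\eta_n+\alpha_{n+1}\big[\barf(\eta_n)+M_{n+1}(\theta_n)\big]+\Err_{n+1},
\label{e:eta}
\end{equation}
where
\[
\Err_{n+1}=\alpha_{n+1}[\barf(\theta_n)-\barf(\eta_n)]+\alpha_{n+2}\hat h(\theta_{n+1},\Phi_{n+1})-\alpha_{n+1}\hat h(\theta_n,\Phi_{n+1}).
\]
Since $\|\theta_{n+1}-\theta_n\|\le C\alpha_{n+1}L_nT_n$ and $0\le\alpha_{n+1}-\alpha_{n+2}\le C\alpha_{n+1}^2$, we have
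\begin{equation}
\|\eta_n-\theta_n\|\le C\alpha_{n+1}L_nT_n,\qquad\|M_{n+1}(\theta_n)\|\le CL_nT_n,\qquad\|\Err_{n+1}\|\le C\alpha_{n+1}^2L_n^2T_n .
\label{e:bounds}
\end{equation}

\subsection{Almost sure convergence}

Take $a=1/2$. Then $\sup_n\E[L_n^2]<\infty$, so $\sum\alpha_{n+1}^2L_n^2<\infty$ and $\alpha_{n+1}L_n\to0$ a.s. The event $B_n=\{\|\eta_n-\theta_n\|\le T_n/2\}$ belongs to $\F_n$ and holds for all large $n$, a.s. On $B_n$ we have $T_n\le2(1+\|\eta_n\|)$.

\head{If there is a root} Fix a root $\theta'$ and let $N_n=1+\|\eta_n-\theta'\|^2$. The bound $\log(N_{n+1}/N_n)\le(N_{n+1}-N_n)/N_n$, together with \eqref{e:eta} and \eqref{e:bounds}, gives for all large $n$
\[
\log\frac{N_{n+1}}{N_n}\le2\alpha_{n+1}\frac{\ip{\eta_n-\theta'}{\barf(\eta_n)}}{N_n}+2\alpha_{n+1}\ind_{B_n}\frac{\ip{\eta_n-\theta'}{M_{n+1}(\theta_n)}}{N_n}+C\alpha_{n+1}^2L_n^2 .
\]
The first term on the right is non-positive by (M1). The second is a martingale difference bounded by $C\alpha_{n+1}L_n$, so its series converges a.s. The third is summable. Since $\log N_n\ge0$, it follows that a.s.\ $\|\eta_n-\theta'\|$ has a finite limit and
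\[
\sum_n\alpha_{n+1}\big|\ip{\eta_n-\theta'}{\barf(\eta_n)}\big|<\infty .
\]
Because $\sum\alpha_n=\infty$, some subsequence of $\{\eta_n\}$ converges to a point $\theta_\infty$ with $\ip{\theta_\infty-\theta'}{\barf(\theta_\infty)}=0$. By (M1), $\theta_\infty$ is a root.

Almost surely, $\|\eta_n-\theta'\|$ converges for all $\theta'$ in a countable dense subset of the roots, and hence for every root. Taking $\theta'=\theta_\infty$ shows that $\eta_n\to\theta_\infty$. Then $T_n$ is bounded, and $\theta_n\to\theta_\infty$ by \eqref{e:bounds}.

\head{If there is no root} Suppose that $\{\theta_n\}$ is bounded on an event of positive probability. On that event $\{\eta_n\}$ is a.s.\ bounded too. For rational $\theta'$, (M1) and \eqref{e:bounds} give there
\[
\|\eta_{n+1}-\theta'\|^2-\|\eta_n-\theta'\|^2\le2\alpha_{n+1}\ip{\eta_n-\theta'}{\barf(\theta')+M_{n+1}(\theta_n)}+O(\alpha_{n+1}^2L_n^2).
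\]
The series of martingale terms converges a.s.\ on the event, as is seen by inserting $\ind\{\|\theta_n\|+\|\eta_n\|\le K\}$ for each integer $K$. Sum the inequality and divide by $\sum_{k\le n}\alpha_{k+1}$. Any limit point $\bar\theta$ of the corresponding weighted averages of $\{\eta_k\}$ then satisfies $\ip{\bar\theta-\theta'}{\barf(\theta')}\ge0$. This holds for rational $\theta'$, and by continuity for all $\theta'$. Setting $\theta'=\bar\theta+t\barf(\bar\theta)$ and letting $t\downarrow0$ gives $\barf(\bar\theta)=0$, a contradiction. \qed

\subsection{Moment bounds}

Assume now (M2) and (A4), and write $\teta_n=\eta_n-\theta^*$. By \eqref{e:bounds}, $\|\teta_n\|\le CL_nT_n$, and the increment $d_n=\eta_{n+1}-\eta_n$ satisfies $\|d_n\|\le C\alpha_{n+1}L_n^2T_n$. For even $j\ge2$, Taylor's theorem gives
\begin{equation}
\|\teta_{n+1}\|^j\le\|\teta_n\|^j+j\|\teta_n\|^{j-2}\ip{\teta_n}{d_n}+C\big(\|\teta_n\|^{j-2}\|d_n\|^2+\|d_n\|^j\big).
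\label{e:taylor}
\end{equation}

\begin{lemma}
\label{t:mom}
$\sup_n\E[T_n^j]<\infty$ for every even $j\ge2$.
\end{lemma}

\head{Proof} Let $b_n=\max_{k\le n}\E[T_k^j]$ and $\tilde v=v/W^j$. Since $W\le V+b$, we have $\tilde v\ge c_0\sqrt v$. Also $T_{n+1}\le CW(\Phi_n)W(\Phi_{n+1})T_n$. By (A4),
\[
\E[\tilde v(\Phi_{n+1})T_{n+1}^j\mid\F_n]\le C\,W(\Phi_n)^{2j}\exp(-W(\Phi_n))\,\tilde v(\Phi_n)T_n^j\le\big[\tfrac12\tilde v(\Phi_n)+C\big]T_n^j .
\]
The last step holds because the coefficient of $\tilde v$ is at most $1/2$ outside a sublevel set of $W$, and $v$ is bounded on that set. By induction all these expectations are finite, and $\E[\tilde v(\Phi_n)T_n^j]\le Cb_n$. Take $a=1/(4j)$. Then $\E[L_n^{2j}\mid\F_n]\le C\sqrt{v(\Phi_n)}$, so
\[
\E[L_n^{2j}T_n^j]\le Cb_n .
\]

Substitute \eqref{e:eta} into \eqref{e:taylor} and take expectations. In the first-order term, the martingale part has mean zero and the part involving $\barf$ is non-positive. Each remaining error term is at most $C\alpha_{n+1}^2L_n^{2j}T_n^j$. Thus
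\[
\E\|\teta_{n+1}\|^j\le\E\|\teta_n\|^j+C\alpha_{n+1}^2b_n .
\]
By \eqref{e:bounds} we also have $\E[T_n^j]\le C(1+\E\|\teta_n\|^j)+C\alpha_{n+1}^jb_n$, and the last term is at most $b_n/2$ for large $n$. Combining the two bounds gives $b_n\le C+C\sum_{k<n}\alpha_{k+1}^2b_k$. The discrete Gronwall inequality completes the proof. \qed

Since $a$ may be chosen arbitrarily small, Lemma~\ref{t:mom} and \eqref{e:bounds} show that the following have moments of every order, uniformly in $n$:
\begin{equation}
\|\teta_n\|,\quad\frac{\|d_n\|}{\alpha_{n+1}},\quad\frac{\|\eta_n-\theta_n\|}{\alpha_{n+1}},\quad\frac{\|\Err_{n+1}\|}{\alpha_{n+1}^2},\quad\|M_{n+1}(\theta^*)\|,\quad\mathrm{Lip}(M_{n+1}).
\label{e:list}
\end{equation}

\begin{lemma}
\label{t:rate}
If $\rho<1$, then $(\E\|\teta_n\|^4)^{1/4}=O(\alpha_n^{1/2-\nu})$ for every $\nu>0$.
\end{lemma}

\head{Proof} We may assume $\rho(1+2\nu)<1$. Write $u_n=\E\|\teta_n\|^4$ and $\alpha=\alpha_{n+1}$. From \eqref{e:taylor} with $j=4$, (M2), \eqref{e:list} and the Cauchy--Schwarz inequality,
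\[
u_{n+1}\le u_n-4\varepsilon\alpha\,\E\Big[\frac{\|\teta_n\|^4}{1+\|\teta_n\|}\Big]+C\alpha^2u_n^{1/2}+C\alpha^4 .
\]
By H\"older's inequality,
\[
u_n^{1+\nu}\le\E\Big[\frac{\|\teta_n\|^4}{1+\|\teta_n\|}\Big]\,\Big(\E\big[\|\teta_n\|^4(1+\|\teta_n\|)^{1/\nu}\big]\Big)^\nu ,
\]
and the last factor is bounded in $n$. Moreover $u_n^{1+\nu}\ge\alpha^{2\nu}(u_n-\alpha^2)$. For any $\varepsilon'>0$, Young's inequality gives $\alpha^2u_n^{1/2}\le\varepsilon'\alpha^{1+2\nu}u_n+\alpha^{3-2\nu}/(4\varepsilon')$. Taking $\varepsilon'$ small, we obtain
\[
u_{n+1}\le(1-c_0\alpha^{1+2\nu})u_n+C\alpha^{3-2\nu}.
\]
Chung's lemma \cite{Chung} states that a non-negative sequence with $u_{n+1}\le(1-c_0n^{-r})u_n+Cn^{-r-t}$ for large $n$, where $0<r<1$ and $t>0$, is $O(n^{-t})$. Hence $u_n=O(\alpha_n^{2-4\nu})$. \qed

\subsection{Averaging}

By (M2) and \eqref{e:smooth}, $\ip{z}{Az}\le-\varepsilon\|z\|^2$, so $A$ is invertible. Since $\barf$ is Lipschitz, the remainder $r(\theta)=\barf(\theta)-A(\theta-\theta^*)$ satisfies $\|r(\theta)\|\le C\|\theta-\theta^*\|^{1+\beta}$ for all $\theta$. Dividing \eqref{e:eta} by the step-size and summing gives
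\begin{align*}
A\sum_{k=1}^n(\theta_k-\theta^*)+\sum_{k=1}^nM_{k+1}(\theta^*)
={}&\sum_{k=1}^n\frac{\teta_{k+1}-\teta_k}{\alpha_{k+1}}-\sum_{k=1}^nr(\eta_k)\\
&+\sum_{k=1}^n\Big[A(\theta_k-\eta_k)-\frac{\Err_{k+1}}{\alpha_{k+1}}\Big]-\sum_{k=1}^n\big[M_{k+1}(\theta_k)-M_{k+1}(\theta^*)\big].
\end{align*}
Choose $\nu>0$ so small that $\rho(\frac12+\nu)<\frac12<\rho(1+\beta)(\frac12-\nu)$. By Lemma~\ref{t:rate} and \eqref{e:list}, each of the four sums on the right is $o(\sqrt n)$ in $L_2$:

\itm{1.} After summation by parts, the first is $O(n^{\rho(1/2+\nu)})$.

\itm{2.} The second is $O\big(\sum_{k\le n}k^{-\rho(1+\beta)(1/2-\nu)}\big)$, since $2(1+\beta)\le4$.

\itm{3.} The third is $O(\sum_{k\le n}\alpha_k)=O(n^{1-\rho})$.

\itm{4.} The fourth is a martingale whose increments tend to zero in $L_2$, because $\theta_k\to\theta^*$ in $L_4$.

\smallskip\noindent
Therefore
\[
Z_n^\PR+A^{-1}n^{-1/2}\sum_{k=1}^nM_{k+1}(\theta^*)\longrightarrow0\qquad\text{in }L_2 .
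\]
The conditional covariance of $M_{k+1}(\theta^*)$ given $\F_k$ is a function $\Sigma(\Phi_k)$ with entries bounded by $Cv(\Phi_k)$. By (A2), $\E[\Sigma(\Phi_k)]\to\varpi(\Sigma)$, and the time averages of $\Sigma(\Phi_k)$ converge a.s.\ to the same limit \cite[Ch.~17]{MT}. The terms $\hat h$ in \eqref{e:M} telescope, so $\varpi(\Sigma)=\Sigma_f$. This gives convergence of the second moments of $Z_n^\PR$. The fourth moments of $M_{k+1}(\theta^*)$ are bounded, so the Lindeberg condition holds, and the martingale central limit theorem \cite[Cor.~3.1]{HH} gives convergence in distribution. This completes the proof of Prop.~\ref{t:SA}. \qed

\end{document}
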